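# THE PRICE OF UNKNOWN COORDINATES IN INFINITE-DIMENSIONAL DIFFUSION MODELS: EXACT STATISTICAL AND COMPUTATIONAL RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known dimension-independent estimation rates for diffusion models on a Hilbert space require a given basis that diagonalizes a Gaussian reference measure and makes the density ratio γ-smooth. We determine what happens without that basis. Let the data be an unknown linear image of a γ-smooth latent vector, with reference eigenvalues at most $i^{-\beta}$, $\beta>1$. We prove that the minimax squared Wasserstein error is $n^{-\min\{2/(2+\theta),\,\beta-1\}+o(1)}$ for an explicit smoothness index $\theta$, and that score matching with white noise attains it. Computationally, the picture is very different. Suppose the reference is known and the coordinates are known up to an arbitrarily small rotation. Then the optimal squared error of statistical query algorithms of cost $N$ is $(\log N)^{-(a_1+1+\beta)+o(1)}$, where $a_1$ is the lowest smoothness. Polynomially many samples therefore suffice, but the query cost is exponential in a power of the inverse accuracy.

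## 1 INTRODUCTION

Diffusion models (Song et al., 2021) are applied at resolutions so high that the data are best viewed as points of a Hilbert space (Pidstrigach et al., 2024). Anonymous (2026) offered a statistical explanation of their success: if the data have a γ-smooth density with respect to a Gaussian measure, score matching converges at a polynomial rate that involves no ambient dimension. Their estimator builds its noise, its truncation and its network on the coordinates in which that smoothness holds. A practitioner is not given these coordinates, which leads us to ask:

*Do diffusion models still escape the curse of dimensionality when they must find the coordinates themselves?*

**(Estimation error analysis)** In fixed dimension, diffusion models nearly attain the minimax Wasserstein rates of Niles-Weed & Berthet (2022); see Oko et al. (2023) and Stéphanovitch et al. (2025). They also adapt to unknown subspaces and manifolds (Chen et al., 2023; Azangulov et al., 2024; Wu & Cai, 2026). In all these results the support is finite dimensional.

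**(Infinite dimensional analysis)** The γ-smooth spaces are due to Okumoto & Suzuki (2022). Ponnoprat & Imaizumi (2025) found the minimax exponent for γ-smooth transport maps on a known Hilbert cube, and our index $\theta$ is theirs. Baptista et al. (2026) fit modifications of a known reference along a given finite-dimensional map. The rates of Anonymous (2026) saturate at a level set by the covariance decay, and that paper asks which covariance-dependent losses are intrinsic.

**(Computational analysis)** In growing finite dimension, a non-Gaussian direction can be hidden from efficient algorithms (Diakonikolas et al., 2017; Bruna et al., 2021), with consequences for generative modeling (Chen et al., 2022; Song, 2024). Baliga (2026) relates finite-dimensional Wasserstein sample complexity to the number of low-degree polynomials. These works do not give the best efficient rate on a fixed infinite-dimensional class, where a direction hidden among many coordinates must have small variance.

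Our contributions are the following.

- We find the exact minimax exponent when the reference measure and the coordinates are both unknown, and attain it with a single score matching estimator (Theorem 5.1). The only intrinsic covariance loss is $n^{1-\beta}$. It is invisible for $\beta\ge2$ and disappears when the reference is known.
- We find the exact exponent for statistical query algorithms (Theorem 6.1). Any positive misalignment makes the rate logarithmic, and a nearly linear-time algorithm attains this rate.
- When the coordinates form an unspecified eigenbasis of the reference, we show that polynomial efficiency has a threshold at linear growth of the smoothness sequence (Theorem 6.2).

## 2 PRELIMINARIES

### 2.1 Infinite-dimensional data with unknown coordinates

Let $H=\ell^2$. We write $\mu$ for the standard Gaussian measure on $\mathbb R^\infty$ and for its marginals, and $G$ for an independent standard Gaussian vector of the space at hand. The data have the law $P$ of
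$$X=AZ,\qquad Z\sim\rho\mu,\qquad |\rho-1|\le 1/2 .$$
Here $A:\ell^2\to H$ is linear, and the $i$-th eigenvalue of $C_0:=AA^*$ is at most $i^{-\beta}$ for some $\beta>1$. Anonymous (2026) takes $A$ diagonal and $\beta=2/r_0>2$.

We use one fact repeatedly. If $Y$ is formed from $Z$ and independent noise, then its law has density $\mathbb E_\mu[\rho(Z)\mid Y]\in[1/2,3/2]$ with respect to its law under $Z\sim\mu$.

### 2.2 Forward process across resolutions

We consider two settings.

- **(Option 1: unknown reference)** $\hat\Sigma$ is the empirical second moment operator of $n$ additional observations, and $K=\lfloor\log_2(n/\log n)\rfloor$. Doubling the sample size does not affect exponents.
- **(Option 2: known reference)** $\hat\Sigma=C_0$ and $K=\lceil(\log_2n)/(\beta-1)\rceil$.

For $1\le k\le K$, let $\Pi_k$ project onto the span $V_k$ of the leading $2^k$ eigenvectors of $\hat\Sigma$. Put $\Pi_0=0$ and $t_k=2^{-\beta k}$. For $X\sim Q$, let $Q_{k,t}$ be the law of $\Pi_kX+\sqrt t\,G$ on $V_k$, and write $Q_k:=Q_{k,t_k}$. The noise is white, and coarser resolutions stop earlier, much as in subspace diffusion (Jing et al., 2022).

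### 2.3 Score model and estimator

Let $\Omega_\Gamma\subset\mathbb R^{d_{\max}}$ be the finite frequency set defined in Section 4. Let $\mathcal G_\Gamma$ consist of the real functions $g(z)=\sum_{\omega\in\Omega_\Gamma}g_\omega e^{\mathrm i\omega\cdot z}$ with $1/4\le g\le2$ and $\int g\,\mathrm d\mu=1$.

The parameter set $\mathcal S$ consists of the pairs $w=(B,g)$, where $g\in\mathcal G_\Gamma$ and $B:\mathbb R^{d_{\max}+2^K}\to V_K$ is linear with
$$\|B\|\le1,\qquad BB^*\preceq4(\hat\Sigma+t_KI)\ \text{ on }V_K .$$
Option 2 also imposes $BB^*=\Pi_KC_0\Pi_K$. Let $Q^w$ be the law of $BZ$ for $Z\sim g\mu$.

The score of this model is explicit. For a finite-rank $M$ and $S=MM^*+tI$, Gaussian conditioning gives
$$\phi_\omega(y):=\mathbb E_\mu[e^{\mathrm i\omega\cdot Z}\mid MZ+\sqrt tG=y]=e^{\mathrm i\langle M\omega,S^{-1}y\rangle-\frac12\|\omega\|^2+\frac12\langle M\omega,S^{-1}M\omega\rangle}.$$
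Since $I-M^*S^{-1}M=(I+M^*M/t)^{-1}$, we have
$$|\phi_\omega|\le e^{-t\|\omega\|^2/4}\qquad\text{if }\|M\|\le1,\ t\le1. \tag{1}$$
With $M=\Pi_kB$, the density of $Q^w_{k,t}$ is
$$q^w_{k,t}(y)=\mathcal N(y;0,S)\textstyle\sum_\omega g_\omega\phi_\omega(y). \tag{2}$$
Its score is a linear term plus the logarithmic gradient of a two-layer trigonometric network with a trainable encoder.

**Score matching estimator.** Let $\hat w$ be a measurable minimizer, over the compact set $\mathcal S$, of
$$\hat R(w)=\frac1n\sum_{i=1}^n\sum_{k=1}^Kt_k\int_{t_k}^\infty\mathbb E_G\Big\|\nabla\log q^w_{k,t}(\Pi_kX_i+\sqrt tG)+\frac G{\sqrt t}\Big\|^2\mathrm dt .$$
Put $\overline T=2^Kn$. The generated law $\hat P$ is that of $\hat Y_{\overline T-t_K}$, where on $V_K$
$$\hat Y_0\sim\mathcal N(0,\overline TI),\qquad \mathrm d\hat Y_u=\nabla\log q^{\hat w}_{K,\overline T-u}(\hat Y_u)\,\mathrm du+\mathrm dW_u .$$

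## 3 γ-SMOOTH FUNCTION CLASS FOR THE LATENT DENSITY RATIO

As in Anonymous (2026), write $\rho=f\circ\Phi$, where the Gaussian distribution function $\Phi$ acts coordinatewise and $f$ is a function on the torus $[0,1)^\infty$. For a finitely supported sequence $s$ of nonnegative integers, put $|s|=\sum_is_i$ and $\|s\|_0=|\operatorname{supp}s|$. Let $\delta_sf$ be the part of the Fourier series of $f$ with frequencies in
$$J(s)=\{l:\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}\text{ for all }i\},\qquad|J(s)|=2^{|s|}.$$

**Definition 3.1.** Fix $R_\rho>1$ and $1\le q\le\infty$. The class $\mathcal F$ consists of the $\rho=f\circ\Phi$ with $\int\rho\,\mathrm d\mu=1$, $|\rho-1|\le1/2$ and $\big\|(2^{\gamma(s)}\|\delta_sf\|_p)_s\big\|_{\ell^q}\le R_\rho$.

**Assumption 3.2.** The sequence $a_i\asymp i^\eta$ is positive and nondecreasing, and one of the following holds.

- **Mixed smoothness:** $\gamma(s)=\sum_ia_is_i$, $\eta>0$ and $a^\dagger=a_1$.
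- **Anisotropic smoothness:** $\gamma(s)=\max_ia_is_i$, $\eta>1$ and $a^\dagger=(\sum_ia_i^{-1})^{-1}$.

Moreover, $2\le p\le\infty$ and $a^\dagger>1/p$.

This assumption holds throughout, and constants may depend on $a,p,\beta,R_\rho$. Define
$$\theta:=\sup_{s\ne0}\frac{|s|-2\|s\|_\infty}{\gamma(s)+\|s\|_\infty}\in(0,1/a^\dagger].$$
For mixed smoothness, $\theta=\sup_j(j-2)/(1+a_1+\dots+a_j)$ (Ponnoprat & Imaizumi, 2025, Remark 4.3).

**Definition 3.3.** The class $\mathcal P$ contains all laws of Section 2.1 with $\rho\in\mathcal F$. Next fix $C_0=\operatorname{diag}(c_i)$ with $c_i\le i^{-\beta}$ and $c_i\asymp i^{-\beta}$, and consider $A=C_0^{1/2}U$ with $U$ orthogonal. The subclass $\mathcal P(\epsilon)$ requires $\|U-I\|\le\epsilon$. The subclass $\mathcal P_{\rm eig}$ requires $UC_0=C_0U$.

Thus $\mathcal P(0)$ has known coordinates, while $\mathcal P(2)$ allows every rotation. The class $\mathcal P$ contains mutually singular laws. It is also closed under linear contractions, such as projection onto a pixel grid of any resolution.

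## 4 APPROXIMATION OF THE TRUE SCORE

Put $d_{\max}=\max\{i:a_i\le\Gamma\}$. Let $\Omega_\Gamma$ be the set of $\omega\in(2\pi/\Gamma)\mathbb Z^{d_{\max}}$ for which some $s$ satisfies
$$\gamma(s)+\|s\|_\infty\le\Gamma,\qquad\operatorname{supp}\omega\subset\operatorname{supp}s,\qquad|\omega_i|\le3\Gamma^42^{s_i}\ \text{ for all }i.$$

**Theorem 4.1 (One approximation for all encoders and noise levels).** *For large $\Gamma$ and every $\rho\in\mathcal F$, there is $g\in\mathcal G_\Gamma$ such that*
$$\sqrt t\,\big\|\mathbb E_\mu[\rho(Z)-g(Z)\mid MZ+\sqrt tG]\big\|_{2}\le2^{-\Gamma+o(\Gamma)},$$
*uniformly over $\rho$, $t\in(0,1]$ and finite-rank $M$ with $\|M\|\le1$.*

The proof is in Appendix C. Since $g\ge1/4$, the relative entropy between the two noisy laws is at most $t^{-1}2^{-2\Gamma+o(\Gamma)}$. By Lemma A.2, this also bounds the score error integrated over $[t,\infty)$.

**Proof Sketch.** We replace $\Phi$ by the distribution function of a wrapped Gaussian. Each block then becomes periodic and nearly band-limited in $z$, where noise acts explicitly through (1). Block $s$ is cut off near frequency $2^{\Gamma-\gamma(s)}$. Large noise erases the discarded part, and for small noise the factor $\sqrt t$ pays for it.

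## 5 ESTIMATION ERROR BOUND

Let $\mathcal W$ denote either Wasserstein distance $\mathcal W_1$ or $\mathcal W_2$ on $H$.

**Theorem 5.1.** *With the infimum taken over all estimators based on $n$ observations,*
$$\inf_{\tilde P}\sup_{P\in\mathcal Q}\mathbb E\,\mathcal W^2(P,\tilde P)=\begin{cases}n^{-\min\{\frac2{2+\theta},\ \beta-1\}+o(1)}&\text{Case (i): }\mathcal Q=\mathcal P,\\[2pt] n^{-\frac2{2+\theta}+o(1)}&\text{Case (ii): }\mathcal Q=\mathcal P(\epsilon),\ 0\le\epsilon\le2.\end{cases}$$
*With $2^\Gamma=n^{1/(2+\theta)}$, Options 1 and 2 attain the rates in Cases (i) and (ii), respectively.*

The proof is in Appendix D. For $\beta\ge2$, knowing $A$ does not improve the exponent. For rougher data, the term $n^{1-\beta}$ is the cost of learning the reference.

The bounds of Anonymous (2026) cannot exceed the exponent $(\beta-1)/(\beta+1)$, which comes from balancing $d^2/n$ against $d^{1-\beta}$ at a single resolution $d$. This ceiling is therefore not intrinsic, even without the basis. For example, take mixed smoothness with $a_i=i+1$ and $\beta=4$. Their bound on $\mathcal W_1^2$ has exponent $3/13$ with known coordinates. Our exponent for $\mathcal W_2^2$ is $14/15$ with $A$ unknown.

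**Proof Sketch.** The main step charges each resolution only for the distance over which it moves mass.

**Lemma 5.2 (Wasserstein error decomposition).** *Suppose that*
$$\tfrac14(C_0+t_KI)\preceq\hat\Sigma+t_KI\preceq2(C_0+t_KI). \tag{3}$$
*Then every law $Q$ on $V_K$ with finite second moment satisfies*
$$\mathcal W_2^2(P,Q_K)\lesssim2^{(1-\beta)K}+K\sum_{k=1}^Kt_k\,\mathrm{KL}(Q_k\|P_k).$$

At resolution $k$, only $4^k$ covariance entries, $2^kd_{\max}$ encoder entries and about $2^{\theta\Gamma}/t_k$ coefficients of $g$ are visible. An exponential moment argument bounds the weighted entropies by the approximation error plus these counts multiplied by $t_k/n$. It needs no bound on the size of the score, so no further factor of the dimension appears.

## 6 COMPUTATIONAL ERROR BOUND

A *statistical query (SQ) learner of cost $N$* (Kearns, 1998; Feldman et al., 2017) adaptively chooses $N$ functions $\psi:H\to[-1,1]$. It receives each $\int\psi\,\mathrm dP$ with an adversarial error of at most $1/N$, and then outputs any probability measure. This covers gradient training of any architecture, with any noise schedule, when each coordinate of the averaged clipped gradient is known to accuracy $1/N$. Let $\mathcal R_N(\mathcal Q)$ be the least worst-case value of $\mathbb E\mathcal W^2$ among such learners.

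**Theorem 6.1 (Exact SQ rate).** *For every $0<\epsilon\le2$,*
$$\mathcal R_N(\mathcal P(\epsilon))=(\log N)^{-(a_1+1+\beta)+o(1)}.$$
*The upper bound is also attained from $N$ samples, using $N^{1+o(1)}$ arithmetic operations for training and $N^{o(1)}$ expected operations per generated point.*

In the example above, the statistical rate is $n^{-14/15}$ and the SQ rate is $(\log N)^{-7}$. The covariance decay does not affect the first exponent, but it does affect the second. Even when the rotation involves only the first $d+1$ coordinates, Lemma E.1 gives the lower bound $N^{-8(a_1+1)/d-o(1)}$. The curse of dimensionality thus returns as a computational cost.

Every law in $\mathcal P_{\rm eig}$ has the diagonal form of Anonymous (2026) in some eigenbasis of $C_0$. Only the choice of that basis is hidden.

**Theorem 6.2 (Exact alignment).** *If $\eta>1$, then $\mathcal R_N(\mathcal P_{\rm eig})\lesssim N^{-c}$ for some $c>0$, and a polynomial-time algorithm attains this bound. Under mixed smoothness with $\eta<1$, there is a $C_0$ as in Definition 3.3 for which $\mathcal R_N(\mathcal P_{\rm eig})\ge N^{-o(1)}$.*

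The proofs are in Appendix E.

**Proof Sketch.** A wave packet of frequency $R$ is γ-smooth at amplitude about $R^{-a_1}$. When its direction is spread over $d$ coordinates, it moves mass over a distance $d^{-\beta/2}/R$. It is hidden from $N$ queries once $d$ and $R^2$ are of order $\log N$. The matching algorithm learns a noisy version of the law almost exactly, and then denoises with a low-degree model.

## 7 CONCLUSION

Dimension-independent sample complexity requires neither the coordinates nor the Gaussian reference. Dimension-independent query complexity is lost under an arbitrarily small unknown rotation. Smoothness and covariance decay alone therefore explain why the samples suffice. To explain why training is feasible one needs more structure, such as the exact alignment in Theorem 6.2.

**Limitations and future work.** The exponents are exact, but lower-order factors are not determined. We assume a bounded density ratio, $p\ge2$, $a^\dagger>1/p$ and known $(a,\beta)$. Our score model is trigonometric rather than ReLU. The computational lower bounds concern SQ learners, which do not include every polynomial-time algorithm, and the matching upper bound uses the known $C_0$. The case $\eta=1$ of Theorem 6.2 remains open.

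## A BASIC LEMMAS

The first lemma combines the Gaussian logarithmic Sobolev inequality, its stability under bounded perturbations (Holley & Stroock, 1987), and the transport inequality it implies (Otto & Villani, 2000; Bobkov et al., 2001).

**Lemma A.1.** *Let $\nu$ have density $h$, with $\sup h\le8\inf h$, relative to a nondegenerate Gaussian on $\mathbb R^d$ with covariance at most $\lambda I$. Then $\mathcal W_2^2(\nu',\nu)\le16\lambda\,\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$.*

**Lemma A.2** (Verdú, 2010). *Convolve two laws on $\mathbb R^d$ with finite second moments with $\mathcal N(0,tI)$, and call the densities $p_t,q_t$. Then*
$$\mathrm{KL}(p_\tau\|q_\tau)=\tfrac12\int_\tau^\infty\mathbb E_{p_t}\|\nabla\log p_t-\nabla\log q_t\|^2\,\mathrm dt .$$

**Lemma A.3.** *For large $n$, (3) holds with probability at least $1-n^{-3}$. It implies*
$$(I-\Pi_k)C_0(I-\Pi_k)\preceq16t_kI\qquad(0\le k\le K). \tag{4}$$

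*Proof.* In Option 2, (3) is trivial. For Option 1 we use Theorem 9 of Koltchinskii & Lounici (2017). It concerns a centered random vector whose linear forms have sub-Gaussian norm at most a constant times their $L^2$ norm. If its covariance $\Xi$ satisfies $\|\Xi\|\lesssim1$, then with probability $1-e^{-u}$ the sample covariance has operator norm error $O(\sqrt v+v)$, where $u\ge1$ and $v=(\operatorname{Tr}\Xi+u)/n$.

Apply this to $\pm(C_0+t_KI)^{-1/2}X$ with a random sign, and take $u=3\log n$. The hypothesis follows from $1/2\le\rho\le3/2$, and
$$\operatorname{Tr}\Xi\lesssim\textstyle\sum_i\min\{1,i^{-\beta}/t_K\}\lesssim2^K=o(n).$$
The error is therefore at most $1/4$ for large $n$. Since $\frac12C_0\preceq\mathbb E[X\otimes X]\preceq\frac32C_0$, (3) follows.

By (3) and the min-max principle, $\hat\Sigma+t_KI\preceq2(t_k+t_K)I$ on $V_k^\perp$. The first inequality in (3) now gives (4). ∎

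Write $\mathsf D(p,q)=-2\log\int\sqrt{pq}$. The truncation in the next proof follows Wong & Shen (1995).

**Lemma A.4.** *Let $p=r\,\mathcal N(0,S)$ and $q=r'\mathcal N(0,S')$ be densities on $\mathbb R^d$, with $r,r'\in[1/4,2]$ and $S'\preceq9S$. Then, uniformly in $d$,*
$$\mathrm{KL}(q\|p)\lesssim\mathsf D(p,q)\log n+1/n .$$

*Proof.* Put $\mathsf D=\mathsf D(p,q)$, and let $\lambda_j\in(0,9]$ be the eigenvalues of $S^{-1}S'$. The divergence between the two Gaussians is $\sum_j\log\frac{1+\lambda_j}{2\sqrt{\lambda_j}}\le\mathsf D+2\log2$. Under $\mathcal N(0,S')$, their log-likelihood ratio has the law of
$$\tfrac12\textstyle\sum_j(\lambda_j-1-\log\lambda_j)+\frac12\sum_j(\lambda_j-1)(G_j^2-1).$$
On $(0,9]$, both $\lambda-1-\log\lambda$ and $(\lambda-1)^2$ are $O\big(\log\frac{1+\lambda}{2\sqrt\lambda}\big)$. By Bernstein's inequality and the bounds on $r,r'$, the variable $L=\log(q/p)$ therefore satisfies
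$$q\{L>C(1+\mathsf D)u\}\le4e^{-u}\qquad(u\ge1).$$
This settles the case $\mathsf D\ge1$.

If $\mathsf D<1$, write $\mathrm{KL}(q\|p)=\int(qL-q+p)$. For a large constant $C'$, the region $L>C'\log n$ contributes $O(1/n)$. Elsewhere use $x\log x-x+1\lesssim(1+\log_+x)(\sqrt x-1)^2$ together with $\int(\sqrt p-\sqrt q)^2\le\mathsf D$. ∎

## B COUNTING IN THE γ-SMOOTH SPACE

Put $\Omega_\Gamma(t)=\{\omega\in\Omega_\Gamma:\|\omega\|_\infty\le\Gamma/\sqrt t\}$.

**Lemma B.1.**

1. *We have $d_{\max}\lesssim\Gamma^{1/\eta}$. There are $2^{o(\Gamma)}$ sequences with $\gamma(s)\le\Gamma$. Each satisfies $|s|\le\Gamma/a^\dagger$ and $\Gamma^{\|s\|_0}\le2^{o(\Gamma)}$.*
2. *For $f\circ\Phi\in\mathcal F$, we have $\|\delta_sf\|_2\le R_\rho2^{-\gamma(s)}$ and $\|\delta_sf\|_\infty\lesssim2^{-c\gamma(s)}$ for some $c>0$.*
3. *We have $|\Omega_\Gamma|\le2^{O(\Gamma)}$, and $t\,|\Omega_\Gamma(t)|\le2^{\theta\Gamma+o(\Gamma)}$ for $0<t\le1$.*

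*Proof.* (1) The bounds on $d_{\max}$ and $|s|$ follow from the definitions. Let $j=\|s\|_0$. In the mixed case $\gamma(s)\ge a_1+\dots+a_j$, and in the anisotropic case $\gamma(s)\ge a_j$. In both cases $\|s\|_0\lesssim\gamma(s)^{\eta'}$ for some $\eta'<1$. Each nonzero entry has $\Gamma^{O(1)}$ possible positions and values, which gives the count.

(2) The first bound holds because $p\ge2$, and the second is immediate if $p=\infty$. Otherwise let $h=\delta_sf$ and $m=\lceil p/2\rceil$. The function $h^m$ has at most $F=(2m)^{\|s\|_0}2^{|s|}$ frequencies, so
$$\|h\|_\infty^{2m}\le F\|h^m\|_2^2\le F\|h\|_\infty^{2m-p}\|h\|_p^p .$$
Thus $\|h\|_\infty\le F^{1/p}\|h\|_p$. Now use $|s|\le\gamma(s)/a^\dagger$, $pa^\dagger>1$ and $\|s\|_0\lesssim\gamma(s)^{\eta'}$.

(3) Choose $j\ge0$ with $2^{j-1}<t^{-1/2}\le2^j$. For $s$ in the definition of $\Omega_\Gamma$, put $s'_i=\min\{s_i,j\}$. This $s$ contributes at most $(C\Gamma^5)^{\|s\|_0}2^{|s|}$ points to $\Omega_\Gamma$, and at most $(C\Gamma^5)^{\|s\|_0}2^{|s'|}$ points to $\Omega_\Gamma(t)$. Finally, $t\le4^{1-j}$ and $|s'|-2j\le|s'|-2\|s'\|_\infty\le\theta\Gamma$. ∎

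## C PROOF OF THEOREM 4.1: APPROXIMATION OF THE SCORE

Call a quantity *negligible* if it is $O(2^{-m\Gamma})$ for every $m$. For a periodic function, let $\|\cdot\|_{\mathbb A}$ be the sum of the moduli of its Fourier coefficients. By Lemma B.1, the blocks with $\gamma(s)>\Gamma-1$ have total $L^2$ norm at most $2^{-\Gamma+o(\Gamma)}$ and total supremum norm $o(1)$. Below, $s$ ranges over the remaining $2^{o(\Gamma)}$ blocks.

**Step 1: Periodization.** Let $\varphi=\Phi'$ and define
$$\varphi_\Gamma(x)=\sum_{m\in\mathbb Z}\varphi(x+m\Gamma),\qquad\Phi_\Gamma(x)=\tfrac12+\int_0^x\varphi_\Gamma,\qquad F_s=(\delta_sf)\circ\Phi_\Gamma .$$
Since $\Phi_\Gamma(x+\Gamma)=\Phi_\Gamma(x)+1$, the function $F_s$ is $\Gamma$-periodic in each variable.

On $[-\Gamma/2,\Gamma/2]$ we have $\varphi\le\varphi_\Gamma\le3\varphi$ and $|\Phi_\Gamma-\Phi|\le2e^{-\Gamma^2/8}$. The complement of this interval has Gaussian mass at most $2e^{-\Gamma^2/8}$. The Fourier coefficients of $f$ have modulus at most one, so $\delta_sf$ and its gradient are bounded by $2^{O(\Gamma)}$. Hence $\|F_s-(\delta_sf)\circ\Phi\|_{L^2(\mu)}$ is negligible.

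For $|y|\le1$ we have $|\varphi_\Gamma(x+\mathrm iy)|\le e^{1/2}\varphi_\Gamma(x)\le2$, so $|\operatorname{Im}\Phi_\Gamma(x+\mathrm iy)|\le2$. By shifting the contour, the coefficient of $e^{2\pi\mathrm il\Phi_\Gamma}$ at $\omega\in(2\pi/\Gamma)\mathbb Z$ has modulus at most $\min\{1,e^{4\pi|l|-|\omega|}\}$. Multiplying over coordinates and summing over $l\in J(s)$ gives
$$\|F_s\|_{\mathbb A}\le2^{O(\Gamma)},\qquad\sum_{\omega:\ |\omega_i|>\Gamma^42^{s_i}\text{ for some }i}|\hat F_s(\omega)|\ \text{ is negligible}. \tag{5}$$

We record a consequence for Appendix E. There is a finite sum $h=\sum_\omega h_\omega e^{\mathrm i\omega\cdot z}$ over $\omega\in\mathbb R^{d_{\max}}$ with
$$\textstyle\sum_\omega|h_\omega|\le2^{O(\Gamma)},\qquad|\omega_i|\le\Gamma^42^{\Gamma/a_i},\qquad\|\rho-h\|_{L^2(\mu)}\le2^{-\Gamma+o(\Gamma)}. \tag{6}$$

**Step 2: A filter bounded in Gaussian norm.** For $W\ge\Gamma^4$ and $m=\lceil\Gamma^2\rceil$, consider convolution with
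$$\mathsf k_W(x)=\frac{\sin2Wx}{\pi x}\Big(\frac{\sin\Gamma x}{\Gamma x}\Big)^m .$$
Its multiplier is $\mathbf 1_{[-2W,2W]}$ convolved with a probability measure on $[-m\Gamma,m\Gamma]$. It therefore lies in $[0,1]$, equals one on $[-W,W]$, and vanishes outside $[-3W,3W]$.

The bounds on $\varphi_\Gamma$ give
$$\varphi_\Gamma(z+x)/\varphi_\Gamma(z)\le3\exp\min\{\Gamma|x|/2,\ \Gamma^2/8\}.$$
The right side bounds the squared $L^2(\mu)$ operator norm of translation by $x$ on periodic functions. The integral of $|\mathsf k_W|$ is $O(\log W)$ over $|x|\le e/\Gamma$ and at most $e^{-m}$ over the complement. Thus the filter has norm $O(\log W)$ on periodic functions, both in $L^\infty$ and in $L^2(\mu)$.

**Step 3: The approximation.** Put $k(s)=\lfloor\Gamma-\gamma(s)\rfloor\ge1$ and $s_i'=\min\{s_i,k(s)\}$. Let $T_s$ apply the filter with $W=\Gamma^42^{s_i'}$ in each coordinate $i\in\operatorname{supp}s$. By Lemma B.1(1), $T_s$ has norm at most $2^{o(\Gamma)}$ in both spaces.

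Define $\tilde g=\sum_sT_sF_s$. Its spectrum lies in $\Omega_\Gamma$, because $s'$ has the same support as $s$ and $\gamma(s')+\|s'\|_\infty\le\Gamma$.

Let $e_s=F_s-T_sF_s$. By (5), the following hold up to a function of negligible $\mathbb A$-norm:

- $e_s=0$ if $\|s\|_\infty\le k(s)$;
- in every case, all frequencies of $e_s$ satisfy $\|\omega\|_\infty>\Gamma^42^{k(s)}$.

If $\sqrt t\ge2^{-k(s)}$, then (1) and (5) show that $\mathbb E_\mu[e_s\mid MZ+\sqrt tG]$ is negligible. Otherwise,
$$\sqrt t\,\|e_s\|_{L^2(\mu)}\le2^{-k(s)-\gamma(s)+o(\Gamma)}\le2^{-\Gamma+o(\Gamma)}.$$
Conditional expectation is a contraction, so summing over $s$ proves the required bound for $\tilde g$. Taking $M=0$ and $t=1$ gives $|1-\int\tilde g\,\mathrm d\mu|\le2^{-\Gamma+o(\Gamma)}$. The bound therefore also holds for $g=\tilde g+1-\int\tilde g\,\mathrm d\mu$.

**Step 4: The range of $g$.** By Lemma B.1, the block expansion of $f$ converges uniformly, so $f\circ\Phi_\Gamma\in[1/2,3/2]$ everywhere. If $\|s\|_\infty>k(s)$, then $\gamma(s)/a_1\ge\|s\|_\infty>\Gamma-\gamma(s)$. Thus $\gamma(s)\gtrsim\Gamma$, and $\|e_s\|_\infty\le2^{o(\Gamma)-c'\Gamma}$ for some $c'>0$. All other $\|e_s\|_\infty$ are negligible. Hence $\|g-f\circ\Phi_\Gamma\|_\infty=o(1)$, and $g\in\mathcal G_\Gamma$ for large $\Gamma$. ∎

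## D PROOF OF THEOREM 5.1: THE ESTIMATION ERROR BOUND

### D.1 Proof of Lemma 5.2

We couple conditionally, in the manner of Marton (1996). For $X\sim P$ or $X\sim Q$, form the Markov chain
$$Y_K=\Pi_KX+\sqrt{t_K}\,G,\qquad Y_{k-1}=\Pi_{k-1}Y_k+\sqrt{t_{k-1}-t_k}\,G\in V_{k-1},$$
with fresh noise at each step and $Y_0=0$. Then $Y_k$ has law $P_k$ or $Q_k$.

Fix $k<K$. Under $Z\sim\mu$, the conditional law of $Y_K$ given $Y_k$ is a nondegenerate Gaussian. By (4), its covariance is at most $\operatorname{Cov}(Y_K-Y_k)\preceq17t_kI$. Under $P$, this law is reweighted by $\mathbb E_\mu[\rho\mid Y_K]\in[1/2,3/2]$. Hence Lemma A.1 applies, with $\lambda=17t_k$, to
$$\pi_k(y):=P(Y_K\in\cdot\mid Y_k=y).$$

Put $\nu_k=\int\pi_k(y)\,Q_k(\mathrm dy)$, so that $\nu_0=P_K$ and $\nu_K=Q_K$. Let $P(\mathrm dy'|y)$ and $Q(\mathrm dy'|y)$ be the conditional laws of $Y_k$ given $Y_{k-1}=y$. By the Markov property, $\nu_{k-1}$ and $\nu_k$ are the mixtures over $y\sim Q_{k-1}$ of
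$$\pi_{k-1}(y)=\int\pi_k(y')\,P(\mathrm dy'|y)\qquad\text{and}\qquad\int\pi_k(y')\,Q(\mathrm dy'|y).$$
Couple these two laws for each $y$. Lemma A.1, data processing and the chain rule give
$$\mathcal W_2^2(\nu_k,\nu_{k-1})\lesssim t_{k-1}\int\mathrm{KL}\big(Q(\cdot|y)\,\|\,P(\cdot|y)\big)\,Q_{k-1}(\mathrm dy)\le2^\beta t_k\,\mathrm{KL}(Q_k\|P_k).$$
The triangle and Cauchy–Schwarz inequalities now bound $\mathcal W_2^2(P_K,Q_K)$ as claimed. Finally, (4) gives
$$\mathcal W_2^2(P,P_K)\le\tfrac32\textstyle\sum_i\min\{16t_K,i^{-\beta}\}+2^Kt_K\lesssim2^{(1-\beta)K}.\qquad∎$$

### D.2 Upper bounds

Condition on $\hat\Sigma$ and assume (3). Let $p_k$ and $q_k^w$ be the densities of $P_k$ and $Q_k^w$, and put
$$\mathsf D_k(w)=\mathsf D(p_k,q_k^w),\qquad\ell_{k,w}(x)=\mathbb E_G\log\frac{p_k}{q^w_k}(\Pi_kx+\sqrt{t_k}G),\qquad\bar\ell_{k,w}=\frac1n\sum_i\ell_{k,w}(X_i).$$
Apply Lemma A.2 with a point mass as the first law. It shows that $\hat R(w)-2\sum_kt_k\bar\ell_{k,w}$ does not depend on $w$. So $\hat w$ minimizes $\sum_kt_k\bar\ell_{k,w}$.

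**Step 1: A comparator.** Split $A=[A_1,A_2]$ after column $d_{\max}$, and put
$$B=\big[\Pi_KA_1,\ (\Pi_KA_2A_2^*\Pi_K)^{1/2}\big].$$
Then $BB^*=\Pi_KC_0\Pi_K$, so $B$ is admissible by (3). Let $w^\circ=(B,g)$, with $g$ from Theorem 4.1. Since $g$ depends on only the first $d_{\max}$ coordinates, $Q^{w^\circ}$ is the law of $\Pi_KAZ$ for $Z\sim g\mu$. Theorem 4.1 with $M=\Pi_kA$, together with $\mathrm{KL}\le\chi^2$, gives
$$t_k\,\mathbb E\bar\ell_{k,w^\circ}=t_k\,\mathrm{KL}(p_k\|q_k^{w^\circ})\le2^{-2\Gamma+o(\Gamma)}. \tag{7}$$

**Step 2: A net at each resolution.** Consider (2) at $t=t_k$. The quantities $2^K$, $1/t_K$, $|\Omega_\Gamma|$ and $\|\omega\|$ are all $n^{O(1)}$. Moreover, $t_kI\preceq S\preceq2I$, $\|M\|\le1$, $|g_\omega|\le2$ and $\sum_\omega g_\omega\phi_\omega\ge1/4$.

By (1), the frequencies outside $\Omega_\Gamma(t_k)$ contribute at most $n^{O(1)}e^{-\Gamma^2/4}$ to this sum. The rest of (2) depends only on $S$, on the first $d_{\max}$ columns of $M$, and on the $g_\omega$ with $\omega\in\Omega_\Gamma(t_k)$.

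Partition the range of these variables into cubes of side $n^{-C}$, and choose one parameter from each occupied cube. This defines a finite set $\mathcal S_k\subset\mathcal S$. The exponential is 1-Lipschitz on the left half-plane. So for large $C$, every $w$ has a representative $w'\in\mathcal S_k$ with
$$|\log q_k^w(y)-\log q_k^{w'}(y)|\le(1+\|y\|^2)/n . \tag{8}$$
Counting cubes gives
$$\log|\mathcal S_k|\lesssim\big(4^k+2^kd_{\max}+|\Omega_\Gamma(t_k)|\big)\log n . \tag{9}$$
In Option 2 the matrix $S$ is fixed, so the term $4^k$ is absent.

By (8), $|\ell_{k,w}(x)-\ell_{k,w'}(x)|\le(2+\|x\|^2)/n$. Next let $S_k=\Pi_kC_0\Pi_k+t_kI$ on $V_k$, which has trace $O(1)$. The probability measure proportional to $(p_kq_k^{w'})^{1/2}$ has bounded density relative to a centered Gaussian with covariance at most $2S_k$. Jensen's inequality under this measure, with (8), gives $\mathsf D_k(w)\le\mathsf D_k(w')+O(1/n)$.

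**Step 3: An oracle inequality.** We adapt the argument of Barron & Cover (1991). By Jensen's inequality in $G$,
$$\mathbb Ee^{-\ell_{k,w}(X)/2}\le\textstyle\int\sqrt{p_kq_k^w}=e^{-\mathsf D_k(w)/2}.$$
Hence $\mathbb E\exp\{\frac n2(\mathsf D_k(w)-\bar\ell_{k,w})\}\le1$ for each $w$. Summing over $\mathcal S_k$ and using Step 2, we obtain
$$\mathbb E\sup_{w\in\mathcal S}\big(\mathsf D_k(w)-\bar\ell_{k,w}\big)\le\big(2\log|\mathcal S_k|+O(1)\big)/n .$$
Multiply by $t_k$, sum over $k$, and compare $\hat w$ with $w^\circ$. By (7), (9) and Lemma B.1(3),
$$\mathbb E\sum_kt_k\mathsf D_k(\hat w)\le n^{o(1)}\Big(2^{-2\Gamma}+\frac{2^{\theta\Gamma}}n+\frac{2^{(2-\beta)K}}n\Big), \tag{10}$$
where the last term is absent in Option 2.

**Step 4: The generated law.** By (3) and the constraint on $B$, every model covariance at level $k$ is at most $9S_k$. Lemma A.4 therefore converts (10) into the same bound for $\mathbb E\sum_kt_k\mathrm{KL}(Q_k^{\hat w}\|P_k)$. Lemma 5.2 and the choices of $\Gamma$ and $K$ then give the asserted rates for $\mathbb E\mathcal W_2^2(P,Q_K^{\hat w})$.

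The reverse SDE has Lipschitz drift and carries $Q^{\hat w}_{K,\overline T}$ to $Q_K^{\hat w}$. By data processing and convexity,
$$\mathrm{KL}(\hat P\|Q_K^{\hat w})\le\mathrm{KL}\big(\mathcal N(0,\overline TI)\,\|\,Q^{\hat w}_{K,\overline T}\big)\le\frac{\mathbb E_{Q^{\hat w}}\|X\|^2}{2\overline T}\le\frac1n .$$
Lemma A.1 gives $\mathcal W_2^2(\hat P,Q_K^{\hat w})\le32/n$, whether or not (3) holds. If (3) fails, second moments give $\mathcal W_2^2(P,\hat P)\lesssim n$, and this event has probability at most $n^{-3}$. ∎

### D.3 Lower bounds

It suffices to bound $\mathbb E\mathcal W_1$ from below.

**The smoothness term.** We work in $\mathcal P(0)$ and perturb one frequency block, as Ponnoprat & Imaizumi (2025) do for transport maps. Fix $s^0$ whose ratio $\theta'$ in the definition of $\theta$ is positive. Let $s=ms^0$, where $m$ is the least integer with $2^{2\gamma(s)+|s|}\ge n$, and put $F=2^{|s|}$. Constants may depend on $s^0$.

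The functions $\psi_l(u)=\prod_i(\cos2\pi l_iu_i-\sin2\pi l_iu_i)$, $l\in J(s)$, are orthonormal and uniformly bounded. For a sign vector $\sigma$, put $h_\sigma=F^{-1/2}\sum_l\sigma_l\psi_l$. Hoeffding's inequality on a grid of $2^{O(m)}$ points shows that $\|h_\sigma\|_\infty\lesssim\sqrt m$ for at least half of the $\sigma$.

A Hamming ball of radius $F/4$ contains at most $2^Fe^{-F/8}$ vectors. Among the good $\sigma$ we can therefore select at least $e^{F/8}/2$ with $\|h_\sigma-h_{\sigma'}\|_2\ge1$ pairwise.

For $\kappa=c2^{-\gamma(s)}/\sqrt m$ and small $c$, the densities $1+\kappa\,h_\sigma\circ\Phi$ lie in $\mathcal F$. Call the resulting laws $P_\sigma$. By Bernstein's inequality for trigonometric polynomials, $h_\sigma-h_{\sigma'}$, viewed as a function of $x\in H$, has Lipschitz constant $O(\sqrt m\,2^{\|s\|_\infty})$. Testing against it gives
$$\mathcal W_1(P_\sigma,P_{\sigma'})\gtrsim2^{-\gamma(s)-\|s\|_\infty}/m\gtrsim n^{-1/(2+\theta')}/\log n,$$
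because $2\gamma(s)+|s|=(2+\theta')(\gamma(s)+\|s\|_\infty)$.

The relative entropy of $P_\sigma^{\otimes n}$ from the Gaussian product law is at most $n\kappa^2\le c^2F/m=o(F)$. Fano's inequality thus bounds the minimax risk below by a constant times this separation. Let $\theta'\uparrow\theta$.

**The covariance term.** Fix a subspace $E\subset H$ of dimension $17n$, and let $V\subset E$ be a uniformly random subspace of dimension $2n$. With $c=(2n)^{-\beta}$, the law $P=\mathcal N(0,c\Pi_V)$ belongs to $\mathcal P$.

Let $V'$ be the orthogonal complement in $V$ of the span of the observations. By rotation invariance, given the observations, $V'$ is a uniform $n$-dimensional subspace of a space of dimension $16n$. The 1-Lipschitz function $h(x)=\|\Pi_{V'}x\|$ therefore has conditional mean at most $\|x\|/4$ for each $x$.

We also have $\int h\,\mathrm dP\ge\sqrt{cn/2}$ and $\int\|x\|\,\mathrm d\tilde P\le\mathcal W_1(P,\tilde P)+\sqrt{2cn}$. Consequently, every estimator satisfies
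$$\mathbb E\mathcal W_1\ge\sqrt{cn/2}-\tfrac14\big(\mathbb E\mathcal W_1+\sqrt{2cn}\big).$$
This gives $\mathbb E\mathcal W_1\ge\frac25\sqrt{cn/2}\asymp n^{(1-\beta)/2}$. ∎

## E PROOFS OF THEOREMS 6.1 AND 6.2: THE COMPUTATIONAL ERROR BOUND

We use the known coordinates $z_i=x_i/\sqrt{c_i}$. In these coordinates the data have density $\rho(U^*z)$ with respect to $\mu$.

### E.1 Lower bounds

The idea of hiding a direction is from Diakonikolas et al. (2017). We localize the oscillation so that it stays smooth after the transform $\Phi$.

**Lemma E.1.** *Fix $j$ and $0<\epsilon\le1$. Let $\mathcal I$ be a set of $d$ indices other than $j$, and let $c_*=\min_{i\in\mathcal I\cup\{j\}}c_i$. Put*
$$R=C_j\,\epsilon^{-1}N^{4/d}\sqrt{\log N}$$
*for a suitable constant $C_j$. Consider the laws in $\mathcal P(\epsilon)$ whose rotation moves only the coordinates in $\mathcal I\cup\{j\}$. For large $N$, every SQ learner of cost $N$ has, on one of these laws,*
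$$\mathbb E\mathcal W_1\gtrsim\sqrt{c_*}\,R^{-a_j-1}/\log R .$$
*The implicit constant does not depend on $d$, $\epsilon$ or $N$.*

*Proof.* **A smooth wave packet.** Put $m=\lfloor a_j\rfloor+1$, $b=m+1$ and $\chi(z)=e^{-bz^2/2}\sin Rz$. In the variable $u=\Phi(z)$ we have $\partial_u=\sqrt{2\pi}\,e^{z^2/2}\partial_z$. For $r\le m$, the $r$-th derivative of $\chi\circ\Phi^{-1}$ is therefore $O(R^r(1+|z|)^re^{-z^2/2})$. Thus $\chi\circ\Phi^{-1}$ is $C^m$ on the circle, with $m$-th derivative $O(R^m)$.

Jackson's theorem and the logarithmic bound on Lebesgue constants give
$$\|\delta_s(\chi\circ\Phi^{-1})\|_\infty\lesssim s\min\{1,(R2^{-s})^m\}\qquad(s\ge1).$$
The sum of these bounds with weights $2^{a_js}$ is $O(R^{a_j}\log R)$. Since $\chi$ is odd, $1+\kappa\chi(z_j)\in\mathcal F$ for $\kappa=cR^{-a_j}/\log R\le1/2$ and small $c$.

**Nearly orthogonal directions.** Let $\Delta=\frac\epsilon2N^{-4/d}$. By volume comparison, the ball of radius $\epsilon/2$ in $\mathbb R^{\mathcal I}$ contains $N^4$ points $\xi$ that are $\Delta$-separated. For each, put $u=\sqrt{1-\|\xi\|^2}\,e_j+\xi$.

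The plane rotation taking $e_j$ to $u$ is at distance $\|u-e_j\|\le\epsilon$ from $I$. So the law $P_u$ with density $1+\kappa\chi_u$, where $\chi_u(z)=\chi(u\cdot z)$, is admissible. Distinct directions satisfy $\|u\pm v\|\ge\Delta$.

Multiplying $\mu$ by $e^{-b((u\cdot z)^2+(v\cdot z)^2)/2}$ gives a Gaussian measure of mass at most one and covariance at least $I/(1+2b)$. Writing the product of sines as a difference of cosines, we obtain
$$|\langle\chi_u,\chi_v\rangle_\mu|\le e^{-R^2\Delta^2/(2+4b)}=N^{-4}\qquad\text{for }C_j^2=16(2+4b).$$
The same computation gives $1\lesssim\|\chi_u\|_2^2\le1$. As a function of $x$, $\chi_u$ has Lipschitz constant $O(R/\sqrt{c_*})$. Testing against it yields
$$\mathcal W_1(P_u,P_v)\gtrsim\kappa\sqrt{c_*}/R . \tag{11}$$

**The queries.** The Gram matrix of the $\chi_u$ has norm at most 2, so $\sum_u\langle\psi,\chi_u\rangle_\mu^2\le2$ for every query $\psi$. Hence at most $N^2$ of the $P_u$ have a mean of $\psi$ that differs from the Gaussian mean by more than $1/N$.

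Let the oracle return the Gaussian mean whenever this is allowed, and fix the learner's random seed. For all but $N^3$ directions, the learner receives the same answers and returns the same law. That law is closer than half the minimum separation in (11) to at most one $P_u$. Averaging over the $N^4$ directions and the seed proves the lemma. ∎

For Theorem 6.1, take $j=1$, $d=\lceil\log N\rceil$ and $\mathcal I=\{2,\dots,d+1\}$, and replace $\epsilon$ by $\min\{\epsilon,1\}$. Then $R\asymp\sqrt{\log N}$ and $c_*\asymp(\log N)^{-\beta}$, so
$$\mathcal R_N(\mathcal P(\epsilon))\gtrsim(\log N)^{-(a_1+1+\beta)}(\log\log N)^{-2}.$$

For Theorem 6.2, take $c_i=2^{-\beta(r+1)}$ for $2^r\le i<2^{r+1}$. Let $j=2^r\ge2$, and let $\mathcal I$ be the rest of this block. The rotations commute with $C_0$, so
$$\mathcal R_N(\mathcal P_{\rm eig})\ge N^{-8(a_j+1)/(j-1)-o(1)}$$
for every $r\ge1$. When $\eta<1$, the exponent tends to zero as $r\to\infty$. ∎

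### E.2 Upper bounds

Let $\mathsf h_\alpha$ be the orthonormal Hermite polynomials. We use three elementary facts.

**(a)** A coefficient $\mathbb E_P\mathsf h_\alpha$ can be estimated with mean squared error $O(1/N)$. One can use the mean of $N$ samples, or a single query of $\mathsf h_\alpha/\sqrt N$ clipped to $[-1,1]$. Both claims follow from $\mathbb E_P\mathsf h_\alpha^2\le3/2$.

**(b)** The squared moduli of the Hermite coefficients of $e^{\mathrm i\omega\cdot z}$ form the law of independent Poisson variables with means $\omega_i^2$. A Poisson variable with mean at most $m/e^2$ exceeds $m$ with probability at most $e^{-m}$.

**(c)** Let $\nu$ be a probability measure, and let $h,h'$ take values in $[1/2,3/2]$. Since $\mathrm{KL}\le\chi^2$, the normalizations of $h\nu$ and $h'\nu$ have relative entropy $O(\|h-h'\|_{L^2(\nu)}^2)$. Each can be sampled by rejection from $\nu$ in at most three expected trials.

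**Proof for Theorem 6.1.** Put
$$m=\Big\lfloor\frac{\log N}{(\log\log N)^2}\Big\rfloor,\qquad d=\big\lceil m^{(a_1+1+\beta)/(\beta-1)}\big\rceil,\qquad\tau=m^{-1-\beta}.$$
Discarding the coordinates beyond $d$ costs $O(m^{-(a_1+1+\beta)})$ in $\mathcal W_2^2$. From now on $P$ denotes the law of the first $d$ coordinates. Let $r=\sum_\alpha r_\alpha\mathsf h_\alpha\in[1/2,3/2]$ be its density ratio.

*Step 1: A low-degree model.* Choose the largest integer $\Gamma$ with $e^2d_{\max}\Gamma^84^{\Gamma/a_1}\le m$. By (6) and (b), the part of $\rho$ of total degree above $m$ has norm at most $2^{-\Gamma+o(\Gamma)}=m^{-a_1/2+o(1)}$. Projection by total degree commutes with rotations and with marginalization, so the same bound holds for $r$.

There are at most $(d+1)^m=N^{o(1)}$ coefficients of degree at most $m$. Estimate them by (a) and clip the resulting polynomial to $[1/2,3/2]$. This gives $\hat r$ with
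$$\mathbb E\|\hat r-r\|_2^2\le m^{-a_1+o(1)}.$$

*Step 2: The noisy law.* Let $Y_i=e^{-\tau i^\beta}z_i+(1-e^{-2\tau i^\beta})^{1/2}G_i$ for $i\le d$. The density ratio of $Y$ is
$$r_Y=\textstyle\sum_\alpha e^{-\tau\lambda_\alpha}r_\alpha\mathsf h_\alpha,\qquad\lambda_\alpha=\sum_i\alpha_ii^\beta .$$
The terms with $\lambda_\alpha>\Lambda:=m^{1+\beta}\log^2m$ have total norm at most $2e^{-\log^2m}$. For any $u>0$, the number of remaining terms is at most
$$e^{u\Lambda}\textstyle\prod_i(1-e^{-ui^\beta})^{-1}\le\exp(u\Lambda+Cu^{-1/\beta}).$$
With $u=\Lambda^{-\beta/(1+\beta)}$, this is $e^{O(m\log m)}=N^{o(1)}$. Estimating and clipping again gives $\hat r_Y$ with $\mathbb E\|\hat r_Y-r_Y\|_2^2$ smaller than any fixed power of $1/m$.

*Step 3: Denoising.* Draw $y$ from the law $\hat P_Y\propto\hat r_Y\mu$. Then draw $z$ from the law proportional to $\hat r(z)\,\mu(\mathrm dz\mid Y=y)$, and output $x=C_0^{1/2}z$. Both draws use (c), which gives the stated running times. Call the output law $\tilde P$, and put $\nu=\int P(\cdot\mid Y=y)\,\hat P_Y(\mathrm dy)$.

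Lemma A.1, data processing and (c) give $\mathcal W_2^2(\nu,P)\lesssim\|\hat r_Y-r_Y\|_2^2$.

Under $\mu$, the $x_i$ are conditionally independent given $Y$, with variances $c_i(1-e^{-2\tau i^\beta})\le2\tau$. Apply Lemma A.1 and (c) for each $y$, and use $\hat P_Y\le3\mu$. This gives $\mathcal W_2^2(\tilde P,\nu)\lesssim\tau\|\hat r-r\|_2^2$. Altogether,
$$\mathbb E\mathcal W_2^2(P,\tilde P)\le m^{-(a_1+1+\beta)+o(1)}=(\log N)^{-(a_1+1+\beta)+o(1)}.\qquad∎$$

**Proof for Theorem 6.2.** Let $\eta>1$ and $UC_0=C_0U$. Then $U_{ji}\ne0$ forces $c_i=c_j$, and hence $i\asymp j$. For each $\omega$ in (6), the rotated frequency $U\omega$ is therefore supported on $j\le Cd_{\max}$ and satisfies
$$|(U\omega)_j|\le\sqrt{d_{\max}}\;\Gamma^4\,2^{C\Gamma/j^\eta}.$$
Keep the indices $\alpha$ supported on $j\le Cd_{\max}$ with $\alpha_j\le\lceil e^2d_{\max}\Gamma^84^{C\Gamma/j^\eta}\rceil$. By (6) and (b), they approximate $\rho(U^*z)$ in $L^2(\mu)$ to within $2^{-\Gamma+o(\Gamma)}$.

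Because $\eta>1$, we have $\sum_jj^{-\eta}<\infty$ and $d_{\max}\log\Gamma=o(\Gamma)$. The number of retained indices is thus at most $2^{C'\Gamma}$. Choose $\Gamma$ so that $2^{C'\Gamma}=\sqrt N$, estimate these coefficients by (a), and clip. The estimated density ratio has mean squared error $O(N^{-c})$ for some $c>0$.

Sample its first $N$ coordinates by rejection and set the others to zero. By (c) and Lemma A.1, $\mathbb E\mathcal W_2^2\lesssim N^{-c}+N^{1-\beta}$. ∎
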